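# A Short Proof for Debiased Prediction Inference with General Loadings under Model Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Tan (2025) gave a root-$n$ expansion and a consistent variance estimator for debiased predictions with non-sparse loadings in misspecified high-dimensional linear and generalized linear models. We derive their finite-sample bounds by one short argument, which covers both models and both of their design assumptions. The argument fixes the debiasing vector by conditioning and studies the difference between the estimated and the true score. The sample mean of this difference controls the expansion, and its sample norm controls the variance estimator. Only Bernstein's and Markov's inequalities are needed for concentration. Two printed hypotheses must be read in the form in which the original proof uses them, and we show by examples that the literal versions are false. The sparsity conditions for inference with an arbitrary loading are recovered unchanged.

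**Key words and phrases.** CLIME; Cross-fitting; Debiased estimation; Model misspecification; Variance estimation.

## 1 Introduction

Inference about a prediction from a sparse regression fit is difficult when the loading is dense and the model may be wrong. Liang and Tan (2025), henceforth LT, addressed this problem by debiasing with a matrix estimator that is accurate in operator norm. We give a short, complete proof of their main results.

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Let $\phi(y,t)$ be a loss that is convex and three times differentiable in $t$, with $t$-derivatives $\phi_1,\phi_2,\phi_3$. This is the generalized linear model (GLM) setting. The linear model (LM) setting is the case $\phi(y,t)=(y-t)^2/2$. Let $\bar\beta$ minimize $\mathbb E\,\phi(Y,X^\top\beta)$, and put
$$
\varepsilon=\phi_1(Y,X^\top\bar\beta),\quad w=\phi_2(Y,X^\top\bar\beta),\quad \Sigma=\mathbb E(XX^\top),\quad H=\mathbb E(wXX^\top),\quad M^*=H^{-1}.
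$$
The target is $\xi^\top\bar\beta$ for a loading $\xi\ne0$. Write $v^*=M^*\xi$ and $V=\mathbb E\{(v^{*\top}X)^2\varepsilon^2\}$.

Let $P_n$ denote the sample average. From an initial estimator $\hat\beta$ and an estimator $\tilde v=\hat M\xi$ of $v^*$, LT form
$$
\widehat{\xi^\top\beta}=\xi^\top\hat\beta-P_n\{\tilde v^\top X\,\phi_1(Y,X^\top\hat\beta)\},\qquad
\hat V=P_n\{(\tilde v^\top X)^2\phi_1^2(Y,X^\top\hat\beta)\}. \tag{1}
$$
Their main theorems bound the two errors
$$
\Delta_1=\sqrt{n/V}\,\big\{\widehat{\xi^\top\beta}-\xi^\top\bar\beta+P_n(v^{*\top}X\varepsilon)\big\},\qquad \Delta_2=\hat V/V-1. \tag{2}
$$
These bounds are Theorem 1 below. To state their principal consequence, let $s_0=\max\{1,\|\bar\beta\|_0\}$, let $s_1$ be the largest number of nonzero entries in a column of $M^*$, and let $\tau_n=\log(p\vee n)/\sqrt n$.

**Proposition 1.** *In the setting of Theorem 2, where $\hat M$ is a CLIME estimator, let $X$ be a sub-gaussian vector. Suppose that*
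$$
\max\{s_0,\ s_1\sqrt{s_0}\}\,\tau_n\to0\quad\text{(LM)},\qquad\text{or}\qquad\max\{s_0\sqrt{\log n},\ s_1s_0\}\,\tau_n\to0\quad\text{(GLM)}.
$$
*Then $\Delta_1$ and $\Delta_2$ are $o_p(1)$ for every sequence of loadings, and the interval $\widehat{\xi^\top\beta}\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$ has asymptotic coverage $1-\alpha$.*

### 1.1 Related works and comparison

Debiasing goes back to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Cai, Cai and Guo (2021) treated general loadings in correctly specified linear models. The procedure and rates considered here are due to LT, and identity (10) below is the standard decomposition that they also use.

LT split $\hat V-V$ into eleven terms, several of which are bounded separately under each design assumption. The bounds rest on a thirteen-part probability lemma (their Lemma S8). That lemma uses concentration for variables with heavier than exponential tails, uniformly over triples and quadruples of covariates. In our proof of Theorem 1, the design assumptions are merged at the outset, one norm inequality replaces the variance decomposition, and no such concentration is needed.

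Two of our devices come from debiased machine learning: conditioning on the other fold, and comparing variance estimators through the sample distance between scores. See Chernozhukov et al. (2018), Chernozhukov, Newey and Singh (2023), and Chernozhukov and Shi (2026). Their theorems do not give Theorem 1, because they fit the regression out of fold, whereas $\hat\beta$ here may depend on all the data. Our analysis of CLIME is a shortened form of that of Cai, Liu and Luo (2011).

Our statements differ from those printed in LT in two respects, explained in Remarks 1–3. The matrix error is controlled on the columns indexed by the support of $\xi$, rather than on the corresponding square block. Also, $\phi_3$ is bounded in its second argument, rather than only at $X^\top\bar\beta$. The original proof uses both properties. We do not revisit LT's alternative two-stage matrix estimators.

### 1.2 Organization and notation

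Section 2 states the results and Section 3 proves them. Section 4 gives a counterexample to the block formulation. The Appendix records two standard tail bounds.

Throughout, $n\ge3$, $N=p\vee n$ and $\lambda_n=\sqrt{\log N/n}$, so that
$$
\lambda_n\le\lambda_n\sqrt{\log N}=\sqrt n\,\lambda_n^2=\tau_n .
$$
We write $X_j$ for the $j$th coordinate of $X$. On a sample of size $m$, $P_mf$ is the average of $f=f(X,Y)$, $\|f\|_m=(P_mf^2)^{1/2}$, and $\|f\|_{m,\infty}$ is the largest observed value of $|f|$. For $k=1,2$, let $\|f\|_{\psi_k}=\inf\{t>0:\mathbb E\exp(|f/t|^k)\le2\}$.

For a matrix $A$, $\|A\|_{\max}$ is the largest absolute entry, $\|A\|_1$ the largest absolute column sum, and $\|A\|_2$ the spectral norm. The support of $\xi$ is $S$, and $A_{\cdot S}$ consists of the columns indexed by $S$. The symbol $\lesssim$ hides a factor depending only on the constants $C_0,\dots,C_7,\sigma_1,\sigma_2,\rho$ introduced below.

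## 2 Debiased prediction and inference in misspecified LM and GLM settings

### 2.1 High-level ideas

Once the data used for $\hat M$ are fixed, $d=\tilde v-v^*$ is a nonrandom vector. The two design assumptions then differ only in how they bound the number $\|d^\top X\|_{\psi_2}$. One uses $\|d\|_1$ and the other uses $\|d\|_2$. We therefore work with that number directly.

Both errors in (2) are governed by the score difference
$$
D=\tilde v^\top X\,\phi_1(Y,X^\top\hat\beta)-v^{*\top}X\,\varepsilon .
$$
The first error is a multiple of $\xi^\top(\hat\beta-\bar\beta)-P_nD$. For the second, $\hat V^{1/2}$ is a sample norm, so it lies within $\|D\|_n$ of $\|v^{*\top}X\varepsilon\|_n$. The function $D$ is a sum of two products. Bounding one factor of each by its sample maximum costs $\sqrt{\log N}$, which turns $\lambda_n$ into exactly the required rate $\tau_n$.

### 2.2 Debiased prediction with cross-fitting

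Split the observations into fixed folds $J$ and $J^c$, each of size at least $\rho n$, where $\rho>0$. Let $\hat M^J$ and $\hat M^{J^c}$ be estimators of $M^*$ computed from the respective folds. Evaluate (1) on $J$ with $\tilde v=\hat M^{J^c}\xi$, and on $J^c$ with $\tilde v=\hat M^J\xi$.

The cross-fitted $\widehat{\xi^\top\beta}$ and $\hat V$ are the averages of the two results, with weights $|J|/n$ and $|J^c|/n$. The same $\hat\beta$ is used in both folds and may depend on all observations.

### 2.3 Theoretical properties of debiased prediction

**Assumption 1.** One of the following holds.

(i) $\max_j\|X_j\|_{\psi_2}\le\sigma_1$ and $\|v^{*\top}X\|_{\psi_2}\le\sigma_1\|v^*\|_2$.

(ii) $\|v^\top X\|_{\psi_2}\le\sigma_1\|v\|_2$ for every $v\in\mathbb R^p$. This implies (i).

**Assumption 2.** $\lambda_{\max}(\Sigma)\le1/C_3$, $\lambda_{\min}(M^*\Sigma M^*)\ge C_3>0$, and $\lambda_{\max}(M^*)\le C_4$.

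**Assumption 3.** $\|\varepsilon\|_{\psi_2}\le\sigma_2$ and $\mathbb E(\varepsilon^2\mid X)\ge C_5>0$.

**Assumption 4.** Almost surely, $w\le C_6$ and $\sup_t|\phi_3(Y,t)|\le C_7$. In the LM setting, $C_6=1$ and $C_7=0$.

These assumptions permit differentiation under the expectation at $\bar\beta$, which gives $\mathbb E(X\varepsilon)=0$. We do not assume $\mathbb E(\varepsilon\mid X)=0$.

**Condition B.** With probability at least $1-\delta_1$,
$$
\|\hat\beta-\bar\beta\|_1\le C_1s_0\lambda_n,\qquad \|X^\top(\hat\beta-\bar\beta)\|_n^2\le C_1s_0\lambda_n^2. \tag{3}
$$

**Condition C.** For nonrandom $A_1$ and $A_2$, the bounds
$$
\|(\hat M-M^*)_{\cdot S}\|_2\le C_2A_1\lambda_n,\qquad \|(\hat M-M^*)_{\cdot S}\|_1\le C_2A_2\lambda_n \tag{4}
$$
hold for $\hat M=\hat M^J$ with probability at least $1-\delta_2$, and for $\hat M=\hat M^{J^c}$ with probability at least $1-\delta_3$.

**Theorem 1.** *Let Assumptions 1–4 and Conditions B and C hold. Put*
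$$
K=A_2\|\xi\|_1/\|\xi\|_2\ \text{ under Assumption 1(i)},\qquad K=A_1\ \text{ under Assumption 1(ii)}.
$$
*If $\max\{s_0,K\}\tau_n\le1$, then with probability at least $1-\delta_1-\delta_2-\delta_3-1/n$, the cross-fitted estimators satisfy*
$$
|\Delta_1|\lesssim\big\{K+A_1\sqrt{s_0}+(1+C_7\sqrt{\log n})s_0\big\}\tau_n,\qquad
|\Delta_2|\lesssim n^{-1/3}+(\sqrt{s_0}+K)\tau_n. \tag{5}
$$

For squared loss, (5) gives the bounds in both parts of LT's Theorem 1. For general $\phi$, it gives those in both parts of their Theorem 4. The exceptional probability is smaller than theirs in all four cases.

**Remark 1 (On the matrix condition).** LT state (4) for the block $(\hat M-M^*)_{S,S}$ and use it to bound norms of $(\hat M-M^*)\xi$. That vector also has coordinates outside $S$, so the step requires the columns in (4). The two formulations agree when $\xi$ has full support. In general, the theorem with the block condition is false (Section 4).

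**Remark 2 (On the third derivative).** Our bound on $\phi_3$ is the one invoked in LT's Section 3.1 and in their proof. Their Assumption A11 displays it only at $t=X^\top\bar\beta$, which cannot suffice. Take $p=1$, $X=\xi=\hat M=1$, $Y\sim\mathcal N(1,1)$ and $\phi(y,t)=(y-t)^2/2+B(t-1)^4$ with $B>0$. Then $\bar\beta=1$, and the first three derivatives at $t=1$ do not involve $B$. Yet $\hat\beta=1+\lambda_n$ satisfies (3) and gives $\Delta_1=-4B\sqrt n\lambda_n^3$, which is unbounded in $B$.

### 2.4 Estimators of $M^*$ and theoretical properties

On a sample of size $m\in[\rho n,n/\rho]$, let
$$
W=P_m\{\phi_2(Y,X^\top\hat\beta')XX^\top\}.
$$
Here $\hat\beta'$ is a pilot estimator computed from that sample, assumed to satisfy (3) on it with probability tending to one. No pilot is needed in the LM setting.

Let $G$ minimize $\sum_{j,k}|G_{jk}|$ subject to $\|WG-I\|_{\max}\le r$. The CLIME estimator takes $\hat M_{jk}$ to be whichever of $G_{jk}$ and $G_{kj}$ is smaller in absolute value, with ties broken arbitrarily. As in LT, we use
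$$
r=A_0q\lambda_n,\qquad q=1\ \text{ (LM)},\qquad q=\sqrt{s_0}\ \text{ (GLM)}.
$$
Define
$$
s_{1j}=\|M^*_{\cdot j}\|_0,\qquad s_\xi=\max_{j\in S}s_{1j},\qquad
t_\xi=\min\Big\{\Big(\sum_{j\in S}s_{1j}\Big)^{1/2},\ (s_\xi s_1)^{1/2}\Big\}.
$$

**Lemma 1.** *Let Assumptions 1 and 4 hold, with $\tau_n\le1$ and $\|M^*\|_1\le L$ for a constant $L$. If the constant $A_0$ is large enough, then with probability tending to one,*
$$
\|(\hat M-M^*)_{\cdot S}\|_2\le4Lr\,t_\xi,\qquad \|(\hat M-M^*)_{\cdot S}\|_1\le4Lr\,s_\xi .
$$

**Theorem 2.** *Let Assumptions 1–4 and Condition B hold, with $\delta_1\to0$ and $\|M^*\|_1\le L$. Use CLIME with a sufficiently large constant $A_0$, either cross-fitted or computed from an independent sample of size in $[\rho n,n/\rho]$. Suppose that*
$$
\max\big\{(1+C_7\sqrt{\log n})s_0,\ q\,t_\xi\sqrt{s_0}\big\}\tau_n\to0 .
$$
*If only part (i) of Assumption 1 holds, suppose also that $q\,s_\xi\tau_n\|\xi\|_1/\|\xi\|_2\to0$. Then $\Delta_1$ and $\Delta_2$ are $o_p(1)$, and the Wald interval has asymptotic coverage $1-\alpha$.*

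**Remark 3 (On sparsity conditions).** Theorem 2 corresponds to LT's Theorems 2 and 5 and Propositions 1 and 2. They print $s_\xi$ where the definition of $t_\xi$ has $(s_\xi s_1)^{1/2}$, as a consequence of the block formulation. The conditions coincide for single coefficients and for loadings with full support. The example in Section 4 refutes the printed conditions in general.

## 3 Proofs of main results

### 3.1 Initial result for a fixed debiasing vector

Consider one sample of size $m\in[\rho n,n]$. In this subsection, the averages in (1)–(3) are taken over this sample. The factor $\sqrt n$ and the rates $\lambda_n,\tau_n$ are unchanged.

**Theorem 3.** *Let Assumptions 1–4 hold, with $\|\xi\|_2=1$. Let $A_1,K\ge0$ with $\max\{s_0,K\}\tau_n\le1$. Let $\tilde v=v^*+d$, where $d$ is nonrandom and*
$$
\|d\|_2\le C_0A_1\lambda_n,\qquad \|d^\top X\|_{\psi_2}\le C_0K\lambda_n. \tag{6}
$$
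*Then, with probability at least $1-1/(2n)$, the bounds (5) hold simultaneously for all vectors $\hat\beta$ satisfying (3).*

**Proof.** Put $a=v^{*\top}X$ and $b=d^\top X$. Convexity gives $w\ge0$, so $a$, $wa$ and $\varepsilon$ all have $\psi_2$-norm $\lesssim1$. Moreover,
$$
\mathbb E(waX)=\xi,\qquad \mathbb E(b\varepsilon)=0,\qquad \mathbb Eb^2\lesssim A_1^2\lambda_n^2,\qquad C_3C_5\le V\lesssim1 .
$$

**(a) An event not involving $\hat\beta$.** Apply Lemma 2(i) of the Appendix to the pairs $(wa,X_j)$, $(b,\varepsilon)$, $(b,b)$ and $(\varepsilon,\varepsilon)$. Apply Lemma 2(ii) to $a$ with $t=n$, and to $b$ and each $X_j$ with $t=N$. Except with probability at most $(2p+4)N^{-6}+n^{-6}\le1/(4n)$,
$$
\begin{gathered}
\|P_m(waX)-\xi\|_\infty\lesssim\lambda_n,\quad |P_m(b\varepsilon)|\lesssim K\lambda_n^2,\quad \|b\|_m\lesssim(A_1+K\sqrt{\lambda_n})\lambda_n,\quad \|\varepsilon\|_m\lesssim1,\\
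\|a\|_{m,\infty}\lesssim\sqrt{\log n},\qquad \|b\|_{m,\infty}\lesssim K\tau_n,\qquad \max_j\|X_j\|_{m,\infty}\lesssim\sqrt{\log N}.
\end{gathered}\tag{7}
$$
The centered variable $Z=a^2\varepsilon^2-V$ has $\mathbb EZ^6\lesssim1$. In the expansion of $\mathbb E(P_mZ)^6$, only terms with at most three distinct indices survive, so $\mathbb E(P_mZ)^6\lesssim n^{-3}$. By Markov's inequality, except with probability at most $1/(4n)$,
$$
\big|\,\|a\varepsilon\|_m^2-V\big|\lesssim n^{-1/3}. \tag{8}
$$

The rest of the proof is deterministic. Assume (7) and (8), take any $\hat\beta$ satisfying (3), and put
$$
h=\hat\beta-\bar\beta,\qquad u=X^\top h,\qquad g=\phi_1(Y,X^\top\hat\beta)-\varepsilon .
$$
Then $D=(a+b)g+b\varepsilon$. By (3) and (7), $\|u\|_{m,\infty}\lesssim s_0\tau_n\le1$. Taylor's theorem gives the first bound below, and the second follows from it:
$$
|g-wu|\le C_7u^2/2,\qquad \|g\|_m\lesssim\|u\|_m\lesssim\sqrt{s_0}\,\lambda_n. \tag{9}
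$$

**(b) Bound of $\Delta_1$.** We have
$$
\sqrt{V/n}\,\Delta_1=\xi^\top h-P_mD
=h^\top\{\xi-P_m(waX)\}-P_m\{a(g-wu)\}-P_m(b\varepsilon)-P_m(bg). \tag{10}
$$
By Hölder's inequality, (3), (7) and (9), the four terms are bounded up to constants by
$$
s_0\lambda_n^2,\qquad C_7\sqrt{\log n}\,s_0\lambda_n^2,\qquad K\lambda_n^2,\qquad \big(A_1\sqrt{s_0}+K\sqrt{s_0\lambda_n}\big)\lambda_n^2 .
$$
Since $s_0\lambda_n\le1$, $\sqrt n\lambda_n^2=\tau_n$ and $V\ge C_3C_5$, the first bound in (5) follows.

**(c) Bound of $\Delta_2$.** By (7), (9) and $K\tau_n\le1$,
$$
\|D\|_m\le\|a+b\|_{m,\infty}\|g\|_m+\|b\|_{m,\infty}\|\varepsilon\|_m\lesssim(\sqrt{s_0}+K)\tau_n\le2 .
$$
Now $\hat V=\|a\varepsilon+D\|_m^2$, and $\|a\varepsilon\|_m\lesssim1$ by (8). Therefore
$$
|\hat V-V|\le\big|\,\|a\varepsilon\|_m^2-V\big|+\|D\|_m\big(2\|a\varepsilon\|_m+\|D\|_m\big)\lesssim n^{-1/3}+(\sqrt{s_0}+K)\tau_n .
$$
Dividing by $V$ completes the proof. $\square$

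### 3.2 Proof of Theorem 1

By homogeneity, take $\|\xi\|_2=1$. Condition on fold $J^c$, and suppose that $\hat M^{J^c}$ satisfies (4). The vector $d=(\hat M^{J^c}-M^*)\xi$ is then fixed, with
$$
\|d\|_2\le C_2A_1\lambda_n,\qquad \|d\|_1\le C_2A_2\|\xi\|_1\lambda_n .
$$
The norm $\|d^\top X\|_{\psi_2}$ is at most $\sigma_1\|d\|_1$ under Assumption 1(i), by the triangle inequality. It is at most $\sigma_1\|d\|_2$ under Assumption 1(ii). In either case (6) holds with $C_0=C_2\max\{1,\sigma_1\}$.

Apply Theorem 3 to fold $J$, with $C_1/\rho$ in place of $C_1$. Its conclusion is uniform over the initial vector. It therefore covers $\hat\beta$ whenever (3) holds on the full sample, however $\hat\beta$ depends on the data.

Do the same with the folds interchanged. Each cross-fitted error in (2) is a convex combination of the two foldwise errors. Hence (5) holds except with probability at most $\delta_1+\delta_2+\delta_3+1/n$. $\square$

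If $\hat M$ comes from an independent sample, the same proof applies with a single fold of size $m=n$.

### 3.3 Proof of Lemma 1

**(a) Bound of $W-H$.** Lemma 2(i) for the pairs $(wX_j,X_k)$ and the Cauchy–Schwarz inequality give, with probability tending to one,
$$
\|W-H\|_{\max}\lesssim\lambda_n+C_7\|X^\top(\hat\beta'-\bar\beta)\|_m\max_j(P_mX_j^4)^{1/2}. \tag{11}
$$
The last term is absent in the LM setting. In the GLM setting, we bound the fourth moments by the classical truncation argument.

Put $\ell=\log N$, $x=X_j/\sigma_1$ and $Z=x^4\mathbf 1\{x^2\le3\ell\}$, so that $Z/(6\ell)\le x^2/2$. The inequalities $e^y\le1+ye^y$ and $x^4\le8e^{x^2/2}$ give $\mathbb Ee^{Z/(6\ell)}\le1+16/(6\ell)$. By Markov's inequality,
$$
\mathbb P(P_mZ>16+12\ell^2/m)\le N^{-2}.
$$
The probability that the truncation changes any of the $mp$ observed coordinates is at most $2mpN^{-3}\to0$. Since $\ell^2/m\le\tau_n^2/\rho$, a union bound gives $\max_jP_mX_j^4\lesssim1$ with probability tending to one.

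Thus (11) is $\lesssim q\lambda_n$ in both settings. For large $A_0$, with probability tending to one,
$$
\|WM^*-I\|_{\max}\le L\|W-H\|_{\max}\le r .
$$

**(b) Bound of $E=\hat M-M^*$.** On this event $M^*$ is feasible. The program separates by columns, so $\|G_{\cdot j}\|_1\le\|M^*_{\cdot j}\|_1\le L$. Since $W$ and $M^*$ are symmetric,
$$
G-M^*=M^*(WG-I)-(WM^*-I)^\top G .
$$
Hence $\|E\|_{\max}\le\|G-M^*\|_{\max}\le2Lr$.

Let $z$ be the $j$th column of $\hat M$, or its transposed $j$th row. In both cases $\|z\|_1\le\|G_{\cdot j}\|_1\le\|M^*_{\cdot j}\|_1$. So the $\ell_1$-norm of $z-M^*_{\cdot j}$ off the support of $M^*_{\cdot j}$ is at most its $\ell_1$-norm on that support. The $j$th column and the $j$th row of $E$ therefore each have $\ell_1$-norm at most $4Lrs_{1j}$.

This proves the bound on $\|E_{\cdot S}\|_1$. The Frobenius bound and Schur's inequality $\|A\|_2^2\le\|A\|_1\|A^\top\|_1$ give, respectively,
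$$
\|E_{\cdot S}\|_2^2\le8L^2r^2\sum_{j\in S}s_{1j},\qquad \|E_{\cdot S}\|_2^2\le16L^2r^2s_\xi s_1 .\qquad\square
$$

### 3.4 Proofs of Theorem 2 and Proposition 1

By Lemma 1, Condition C holds with $A_1=qt_\xi$, $A_2=qs_\xi$, $C_2=4LA_0$ and $\delta_2,\delta_3\to0$. The sparsity conditions imply $\max\{s_0,K\}\tau_n\to0$ and make both right-hand sides in (5) tend to zero.

The variable $v^{*\top}X\varepsilon/\sqrt V$ has mean zero, variance one and a uniformly bounded third absolute moment. Lyapunov's central limit theorem and Slutsky's lemma give the coverage statement. Proposition 1 follows because $t_\xi\le s_1$. $\square$

## 4 A counterexample to the block formulation

This section justifies Remarks 1 and 3 and is not used in the preceding proofs.

**Proposition 2.** *There is a sequence of Gaussian linear models and initial estimators that satisfies the printed hypotheses of both parts of LT's Theorem 2, but for which $\Delta_1$ is not $o_p(1)$. It also satisfies the block hypotheses of their Theorem 1, with the asserted bounds tending to zero. The same is true of their Theorems 5 and 4, respectively.*

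**Proof.** Use squared loss, with $q=1$ for the LM statements and $q=\sqrt{s_0}$ for the GLM statements. Take
$$
p=\lceil e^{n^{0.4}}\rceil,\qquad s_0=\lceil n^{0.08}\rceil,\qquad k=\lceil n^{0.16}/q^2\rceil,\qquad \gamma=q\sqrt k\,\lambda_n .
$$
Then $\lambda_n\asymp n^{-0.3}$, $\tau_n\asymp n^{-0.1}$, $\gamma\asymp n^{-0.22}$ and $k\to\infty$. With $e_j$ the coordinate vectors, set
$$
\xi=k^{-1/2}(e_2+\dots+e_{k+1}),\qquad M^*=I+\gamma(e_1\xi^\top+\xi e_1^\top).
$$
Its inverse is
$$
\Sigma=I+\frac{\gamma^2(e_1e_1^\top+\xi\xi^\top)-\gamma(e_1\xi^\top+\xi e_1^\top)}{1-\gamma^2}.
$$
Let $X\sim\mathcal N(0,\Sigma)$, let $\bar\beta$ have $s_0$ nonzero entries, and let $Y-X^\top\bar\beta$ be standard normal and independent of $X$.

For large $n$, Assumptions 1(ii) and 2–4 hold, the eigenvalues of $M^*$ tend to one, $\|M^*\|_1\le2$, and $V=1$. Also $s_\xi=2$ and $\|\xi\|_1=\sqrt k$. The printed sparsity conditions hold because $q\sqrt k\,\tau_n\to0$ and $s_0\sqrt{\log n}\,\tau_n\to0$.

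We next identify the CLIME estimator. Since $\|\Sigma-I\|_{\max}\le2q\lambda_n$, Lemma 2(i) shows that for any large constant $A_0$, both folds satisfy $\|W-I\|_{\max}\le r<1/2$ with probability tending to one. Any feasible $j$th column $z$ then satisfies
$$
1-r\le(Wz)_j\le W_{jj}|z_j|+r\sum_{l\ne j}|z_l|\le W_{jj}\|z\|_1 .
$$
As $W_{jj}\ge1-r>r$, equality throughout holds only for $z=(1-r)e_j/W_{jj}$, and this vector is feasible. Hence $\hat M$ is diagonal and $\|\hat M-I\|_2\le2r$. Because $M^*_{S,S}=I$, the block condition holds with $A_1=A_2=q$. The printed bounds on $\Delta_1$ therefore tend to zero.

Both $\hat\beta=\bar\beta$ and $\hat\beta=\bar\beta+\sqrt{s_0}\lambda_ne_1$ satisfy Condition B. Passing from the first to the second changes the estimate on each fold by $-\sqrt{s_0}\lambda_nP_m\{(\tilde v^\top X)X_1\}$. Chebyshev's inequality, conditional on the other fold, gives
$$
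P_m\{(\tilde v^\top X)X_1\}=\xi^\top\Sigma e_1+O_p(r+n^{-1/2})=-\gamma\{1+o_p(1)\},
$$
where we used $r/\gamma=A_0/\sqrt k\to0$. The two values of $\Delta_1$ thus differ by $\{1+o_p(1)\}\,q\sqrt{ks_0}\,\tau_n$, which is of order $n^{0.02}$. They cannot both be $o_p(1)$. $\square$

In this example $t_\xi=\sqrt{2k}$, so the difference has exactly the order $q\,t_\xi\sqrt{s_0}\,\tau_n$ that appears in Theorem 2.

## Appendix: Basic lemma

**Lemma 2.** *Let $m\in[\rho n,n/\rho]$ and $\lambda_n\le1$. There is a constant $C$, depending only on $\rho$, such that the following hold for fixed sub-gaussian functions $f,f'$ of $(X,Y)$.*

(i) *With probability at least $1-N^{-6}$, $\ |P_m(ff')-\mathbb E(ff')|\le C\lambda_n\|f\|_{\psi_2}\|f'\|_{\psi_2}$.*

(ii) *For each $t\ge n$, with probability at least $1-t^{-6}$, $\ \|f\|_{m,\infty}\le C\sqrt{\log t}\,\|f\|_{\psi_2}$.*

**Proof.** Scale both norms to one. Then $|ff'|\le(f^2+f'^2)/2$ gives $\|ff'\|_{\psi_1}\le1$. Bernstein's inequality (Vershynin, 2018, Corollary 2.8.3, with Exercise 2.7.10 for centering) states that if $\|Z\|_{\psi_1}\le1$, then
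$$
\mathbb P(|P_mZ-\mathbb EZ|>x)\le2\exp\{-cm\min(x^2,x)\}
$$
for a universal $c>0$. For $x=C\lambda_n$ with $C\ge1$, the right-hand side is at most $2N^{-c\rho C}$. This proves (i).

Markov's inequality gives $\mathbb P(|f|>x)\le2e^{-x^2}$. A union bound over the $m\le t/\rho$ observations proves (ii). $\square$
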